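# A Short Proof of the Lower Bound on the Bayes Risk of the Bayesian BTL Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of skill parameters from pairwise comparisons in the Bradley-Terry-Luce (BTL) model with independent Gamma priors. Alsan, Prasad and Tan obtained an asymptotic lower bound on the Bayes risk of this problem for every power $r\ge1$ of every norm. We prove their theorem, in full generality, from a single change of variables. One linear combination of the skills is independent of the data, so the risk stays above a positive constant, while the claimed bound tends to zero. A second, independent argument shows that their inequality holds with the same constant at every sample size. Neither proof uses latent variables, Stirling's formula or a cited information inequality.

## I. Introduction

Sports leagues, surveys and recommender systems often rank items by comparing them two at a time. In the BTL model [1], [2], each item has a positive skill and wins a comparison with probability proportional to that skill. Minimax rates for estimating the normalized skills, and their dependence on the comparison graph, are studied in [3], [4].

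In the Bayesian version of the model, the skills receive independent Gamma priors. Caron and Doucet [5] introduced latent arrival times that make these priors conjugate. In [6, Theorem 2], Alsan, Prasad and Tan used the same variables to bound the Bayes risk from below. They reveal the arrival times to the estimator, compute the resulting posterior, estimate its entropy by Stirling's formula, and control the remainder by dominated convergence. They then apply the Shannon lower bound in the form given by Xu and Raginsky [7, Theorem 3]. We know of no other proof in the literature. A general alternative for the entropy estimate is Efroimovich's inequality [8], which has the strength of the Gaussian logarithmic Sobolev inequality [9].

Our starting point is a different observation of Caron and Doucet [5, Section 5.1]: under identical Gamma priors, the data do not update the distribution of the sum of the skills. They used this fact to improve the mixing of a sampler. Our contribution is to notice that, after a weighting that handles unequal priors, it implies the theorem of [6].

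### A. Main Contributions

The result of [6] is restated as Theorem 1. We prove two stronger statements, and either one alone implies it.

- In Section III-A, Theorem 2 bounds the Bayes risk from below by a positive constant that does not depend on the comparisons made. That subsection is our complete proof of Theorem 1.
- In Section III-B, Theorem 3 establishes the inequality of Theorem 1 without taking a limit. It therefore also applies when the number of items and the priors vary with the sample size.

Section III-C compares the two bounds and answers a question in [6] about tightness. Section IV treats home-field advantage.

## II. Preliminaries

Let $[k]:=\{1,\dots,k\}$. Logarithms are natural, and $\psi:=\Gamma'/\Gamma$. We write $\mathcal G(\alpha,\beta)$ for the Gamma distribution with shape $\alpha$ and rate $\beta$. Its Laplace transform is $(1+t/\beta)^{-\alpha}$, and the mean of its logarithm is $\psi(\alpha)-\log\beta$. For a norm $\|\cdot\|$ on $\mathbb R^k$, we denote the dual norm by $\|\cdot\|_*$ and the volume of the unit ball by $V_k$.

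### A. The Bayesian BTL Model

There are $k\ge2$ items with independent skills $\Lambda_i\sim\mathcal G(a_i,b_i)$, where $a_i,b_i>0$ are arbitrary. The prior density of $\boldsymbol\Lambda$ is thus

$$
p(\boldsymbol\lambda)\propto e^{-\mathbf b^T\boldsymbol\lambda}\prod_{i\in[k]}\lambda_i^{a_i-1}. \tag{1}
$$

A fixed symmetric matrix $\mathbf N=(n_{ij})$ of non-negative integers specifies how often each pair is compared. Let $\Omega_{ij}$ count the wins of $i$ over $j$. The data $\boldsymbol\Omega=(\Omega_{ij})$ take finitely many values $\mathbf W=(w_{ij})$, with likelihood

$$
p(\mathbf W|\boldsymbol\lambda)=\prod_{i<j}\binom{n_{ij}}{w_{ij}}P_{ij}^{w_{ij}}(1-P_{ij})^{n_{ij}-w_{ij}},
\qquad P_{ij}:=\frac{\lambda_i}{\lambda_i+\lambda_j}. \tag{2}
$$

### B. Lower Bounds on the Bayes Risk

Fix an arbitrary norm on $\mathbb R^k$ and a number $r\ge1$. The Bayes risk is

$$
R_{\mathrm B}:=\inf_{\boldsymbol\varphi}\mathbb E\|\boldsymbol\Lambda-\boldsymbol\varphi(\boldsymbol\Omega)\|^r,
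$$

where $\boldsymbol\varphi$ ranges over all estimators. Put $n_i:=\frac12\sum_{j\ne i}n_{ij}$, and define

$$
E_{\mathrm{BTL}}:=\frac1k\sum_{i\in[k]}\Big(-\frac12\log(2\pi)+\log b_i-\psi(a_i)+\frac12\log(a_i+n_i)\Big), \tag{3}
$$

$$
L(\mathbf N):=\frac{k}{re}\Big(V_k\,\Gamma\Big(1+\frac kr\Big)\Big)^{-r/k}e^{-rE_{\mathrm{BTL}}}. \tag{4}
$$

**Theorem 1** ([6, Theorem 2]). *For every $k$, $\mathbf a$, $\mathbf b$, norm and $r\ge1$, we have $R_{\mathrm B}\gtrsim_{n_i}L(\mathbf N)$. That is,*

$$
\liminf \frac{R_{\mathrm B}}{L(\mathbf N)}\ge1\qquad\text{as } n_i\to\infty\text{ for all } i\in[k].
$$

## III. Main Analytical Results

### A. A Lower Bound from Scale Invariance

**Theorem 2.** *Let $A:=\sum_i a_i$, let $S\sim\mathcal G(A,1)$, and let $m$ be the median of $S$. For every $\mathbf N$,*

$$
R_{\mathrm B}\ \ge\ \inf_{y\in\mathbb R}\frac{\mathbb E|S-y|^r}{\|\mathbf b\|_*^r}\ \ge\ \Big(\frac{\mathbb E|S-m|}{\|\mathbf b\|_*}\Big)^r\ >\ 0. \tag{5}
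$$

*Proof.* For $t\ge0$, the substitution $\boldsymbol\mu=(1+t)\boldsymbol\lambda$ leaves the likelihood (2) unchanged. Hence, by (1),

$$
\int e^{-t\,\mathbf b^T\boldsymbol\lambda}\,p(\boldsymbol\lambda)\,p(\mathbf W|\boldsymbol\lambda)\,d\boldsymbol\lambda
=(1+t)^{-A}\int p(\boldsymbol\mu)\,p(\mathbf W|\boldsymbol\mu)\,d\boldsymbol\mu .
$$

The last integral is $\mathbb P[\boldsymbol\Omega=\mathbf W]$. By uniqueness of Laplace transforms, $\mathbf b^T\boldsymbol\Lambda$ has distribution $\mathcal G(A,1)$ conditionally on every value of $\boldsymbol\Omega$. Therefore every estimator satisfies

$$
\|\mathbf b\|_*^r\;\mathbb E\|\boldsymbol\Lambda-\boldsymbol\varphi(\boldsymbol\Omega)\|^r
\ \ge\ \mathbb E\big|\mathbf b^T\boldsymbol\Lambda-\mathbf b^T\boldsymbol\varphi(\boldsymbol\Omega)\big|^r
\ \ge\ \inf_{y}\mathbb E|S-y|^r .
$$

Finally, $\mathbb E|S-y|^r\ge(\mathbb E|S-y|)^r\ge(\mathbb E|S-m|)^r$, which is positive because $S$ is not constant. ∎

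*Proof of Theorem 1.* By (3) and (4), $L(\mathbf N)$ is a constant multiple of $\prod_i(a_i+n_i)^{-r/(2k)}$, so it tends to zero. The positive bound (5) does not depend on $\mathbf N$. Hence $R_{\mathrm B}/L(\mathbf N)\to\infty$. ∎

### B. A Finite-Sample Lower Bound

Theorem 1 is now proved. However, [6] also evaluates $L(\mathbf N)$ at finite sample sizes in order to compare graph topologies. The next theorem shows that it is a valid bound there too. Its proof does not use Section III-A.

**Theorem 3.** *For every $k$, $\mathbf a$, $\mathbf b$, norm, $r\ge1$ and $\mathbf N$, we have $R_{\mathrm B}\ge L(\mathbf N)$.*

The proof applies Jensen's inequality to a single likelihood ratio, and it combines three known devices. Comparing a joint density with a shift of itself goes back at least to Bobrovsky and Zakai [10]. Averaging a Taylor bound on the logistic likelihood over a Gaussian perturbation appears in Kakade and Ng [11]. The weight $e^{-s\|\cdot\|^r}$ is the one that underlies the Shannon lower bound; see [7].

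Let $X_i:=\log\Lambda_i$, and let $f(\mathbf x,\mathbf W)>0$ be the joint density of $(\mathbf X,\boldsymbol\Omega)$. Independently of this pair, draw a vector $\mathbf U$ with independent coordinates

$$
U_i\sim\mathcal N(-v_i/2,\ v_i),\qquad v_i:=\frac1{a_i+n_i},
$$

and let $g$ be its density. The means are chosen so that $\mathbb E e^{U_i}=1$.

**Proposition 1.** *The following expectation is finite and satisfies*

$$
\mathbb E\log\frac{f(\mathbf X,\boldsymbol\Omega)}{f(\mathbf X+\mathbf U,\boldsymbol\Omega)}\le\frac k2 .
$$

This follows from a second-order Taylor expansion, given in the Appendix.

*Proof of Theorem 3.* Fix an estimator $\boldsymbol\varphi$ and let $R$ be its risk. Since $\boldsymbol\Omega$ takes finitely many values and $\boldsymbol\Lambda$ has a density with finite moments, $0<R<\infty$. For $s>0$, set

$$
T:=\frac{f(\mathbf X+\mathbf U,\boldsymbol\Omega)}{f(\mathbf X,\boldsymbol\Omega)\,g(\mathbf U)}\;
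e^{-s\|\boldsymbol\Lambda-\boldsymbol\varphi(\boldsymbol\Omega)\|^r}\prod_{i\in[k]}\Lambda_i .
$$

The denominator is the density of $(\mathbf X,\boldsymbol\Omega,\mathbf U)$, so it cancels when we compute $\mathbb ET$. We then use $\int f(\mathbf x+\mathbf u,\mathbf W)\,d\mathbf u=\mathbb P[\boldsymbol\Omega=\mathbf W]$ and $\prod_i\lambda_i\,d\mathbf x=d\boldsymbol\lambda$ to get

$$
\begin{aligned}
\mathbb ET&=\sum_{\mathbf W}\mathbb P[\boldsymbol\Omega=\mathbf W]\int_{(0,\infty)^k}e^{-s\|\boldsymbol\lambda-\boldsymbol\varphi(\mathbf W)\|^r}d\boldsymbol\lambda\\
&\le\int_{\mathbb R^k}e^{-s\|\mathbf y\|^r}d\mathbf y
=\int_0^\infty e^{-t}\,V_k\,(t/s)^{k/r}\,dt
=V_k\,\Gamma\Big(1+\frac kr\Big)s^{-k/r}.
\end{aligned} \tag{6}
$$

On the other hand, $-\mathbb E\log g(\mathbf U)=\frac12\sum_i\log(2\pi e v_i)$. Proposition 1 therefore gives

$$
\mathbb E\log T\ \ge\ -\frac k2+\frac12\sum_i\log(2\pi e v_i)-sR+\sum_i\big(\psi(a_i)-\log b_i\big)
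=-kE_{\mathrm{BTL}}-sR. \tag{7}
$$

Insert (6) and (7) into Jensen's inequality $e^{\mathbb E\log T}\le\mathbb ET$, and take $s=k/(rR)$. This yields

$$
e^{-kE_{\mathrm{BTL}}-k/r}\le V_k\,\Gamma\Big(1+\frac kr\Big)\Big(\frac{rR}{k}\Big)^{k/r},
$$

which rearranges to $R\ge L(\mathbf N)$. ∎

### C. Discussions

*1) Effect of priors:* Both proofs allow arbitrary $a_i$ and $b_i$, as the statement of Theorem 1 does. The last step of [6, Appendix A] takes the expected number of wins of item $i$ to be $n_i$. This is correct for identical priors, but not in general: with equal rates, $i$ beats $j$ with prior probability $a_i/(a_i+a_j)$. Our arguments do not need that identity.

*2) Performance of bounds:* The authors of [6] ask whether their bounds become tight as the sample size grows. For $L(\mathbf N)$ with fixed $k$ and fixed priors, the answer is no, because $R_{\mathrm B}/L(\mathbf N)\to\infty$. The loss occurs when the arrival times are revealed to the estimator. These times carry information about the overall scale of $\boldsymbol\Lambda$, and the comparisons do not.

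The bound $L(\mathbf N)$ is nevertheless useful when there are many items. Take the squared Euclidean norm, identical priors $\mathcal G(a,b)$, and $n$ comparisons allocated so that $n_i=n/k$. Since $\operatorname{Var}S=ka$ and $V_k\Gamma(1+k/2)=\pi^{k/2}$, Theorems 2 and 3 give

$$
R_{\mathrm B}\ \ge\ \frac1{b^2}\max\Big\{a,\ \frac{k\,e^{2\psi(a)-1}}{a+n/k}\Big\}.
$$

For fixed $a$ and large $k$, the second term is the larger one until $n$ is of order $k^2$.

## IV. Extension to the BTL Model with Home-Field Advantage

Suppose that item $i$, playing at home, beats $j$ with probability $\Theta\Lambda_i/(\Theta\Lambda_i+\Lambda_j)$. Here $\Theta>0$ is either deterministic or independent of $\boldsymbol\Lambda$. For the risk of estimating $\boldsymbol\Lambda$, [6, Theorem 4] states the analogue of Theorem 1, with $n_i$ in (3) replaced by the expected number of wins of item $i$.

The proof in Section III-A covers this model as well. After averaging over $\Theta$, the likelihood is still unchanged by rescaling $\boldsymbol\lambda$, so (5) holds. Each of the finitely many possible fixtures is won by either side with positive prior probability. Hence the expected number of wins of item $i$ tends to infinity with $n_i$, and the stated bound again tends to zero.

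## V. Conclusions

The asymptotic bound of [6] follows from the fact that comparisons say nothing about $\mathbf b^T\boldsymbol\Lambda$. The same expression is also a lower bound at every sample size, by one Taylor expansion and one application of Jensen's inequality. For a fixed collection of items, a Bayes risk that decays with the number of comparisons requires a different target or distortion, such as the normalized skills considered in [3], [4].

## Appendix: Proof of Proposition 1

Let $\rho(t):=\log(1+e^t)$. By (1) and (2), including the Jacobian of $\lambda_i=e^{x_i}$,

$$
\log f(\mathbf x,\mathbf W)=c(\mathbf W)+\sum_i\big(a_ix_i-b_ie^{x_i}\big)+\sum_{i<j}\big(w_{ij}(x_i-x_j)-n_{ij}\,\rho(x_i-x_j)\big),
$$

where $c(\mathbf W)$ does not depend on $\mathbf x$. Every term is integrable at both $\mathbf X$ and $\mathbf X+\mathbf U$.

Put $D_{ij}:=U_i-U_j$, and let $P_{ij}$ be evaluated at $\boldsymbol\Lambda$. Since $\rho'(X_i-X_j)=P_{ij}$ and $\rho''\le1/4$, Taylor's theorem gives

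$$
\log\frac{f(\mathbf X,\boldsymbol\Omega)}{f(\mathbf X+\mathbf U,\boldsymbol\Omega)}
\le\sum_i\Big(b_i\Lambda_i(e^{U_i}-1)-a_iU_i\Big)+\sum_{i<j}\Big((n_{ij}P_{ij}-\Omega_{ij})D_{ij}+\frac{n_{ij}}8D_{ij}^2\Big). \tag{8}
$$

The first term in each sum has mean zero, because $\mathbf U$ is independent of $(\boldsymbol\Lambda,\boldsymbol\Omega)$, $\mathbb Ee^{U_i}=1$, and $\mathbb E[\Omega_{ij}|\boldsymbol\Lambda]=n_{ij}P_{ij}$.

If $n_{ij}\ge1$, then $n_i,n_j\ge1/2$, so $v_i,v_j\le2$. For such a pair,

$$
\mathbb ED_{ij}^2=v_i+v_j+\tfrac14(v_i-v_j)^2\le2(v_i+v_j).
$$

Since $\sum_{i<j}n_{ij}(v_i+v_j)=2\sum_in_iv_i$, the right side of (8) has mean at most

$$
\frac12\sum_ia_iv_i+\frac14\sum_{i<j}n_{ij}(v_i+v_j)=\frac12\sum_i(a_i+n_i)v_i=\frac k2 .\qquad∎
$$
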